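# The Sharp Price of Consistent Variable Selection for Confidence Ellipsoids in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Gaussian linear regression model with $k$ regressors, an arbitrary design of full column rank, and $m$ zero coefficients. We ask by how much the squared radius of the standard $F$-ellipsoid, at a fixed level $1-\alpha\ge 1/2$, must be increased when its center is an estimator that selects the correct model with error probability $\beta\to0$. Coverage is required at all parameter values, and correct selection only when the non-zero coefficients are large enough.

Let $f$ be the upper $\beta$-quantile of the $F_{m,n-k}$-distribution. If $n-k\to\infty$, the smallest increase over all estimators is $m((1+o(1))f-2)_+$, in units of the estimated error variance. If $n-k$ is bounded, it is of exact order $mf$. Consistent selection is possible without any enlargement if and only if both $m$ and $n-k$ diverge, however slowly.

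We also study the signal strength needed to avoid enlargement. For well-conditioned designs with $n-k\to\infty$, $m\to\infty$ and $m=o(\log k/\log\log k)$, it is $k^{(1+o(1))/m}$ standard errors. For $m\ge c\log k$ and $n-k\to\infty$, a multiple of $\sqrt{\log k}$ suffices in every design.

## 1 Introduction

We study the size of confidence ellipsoids whose center identifies the zero coefficients of a linear regression model. The number of regressors $k$, the number $m$ of zero coefficients and the degrees of freedom $n-k$ may each stay bounded or diverge.

Inference based on such estimators is known to be costly. Pötscher (2009) proves that, in fixed dimension, every valid confidence set containing a sparse estimator has a diameter of larger order than $n^{-1/2}$. Yang (2005) and Leeb and Pötscher (2008) give the corresponding statements for risk. Pötscher and Schneider (2010) compute the shortest intervals centered at three penalized least-squares estimators in orthogonal designs. Schneider (2016) treats componentwise thresholding for general designs, diverging $k$ and few degrees of freedom. She finds that the intervals always exceed the standard one, and do so by an order of magnitude under consistent tuning. Joint regions for the Lasso and the adaptive Lasso are studied by Ewald and Schneider (2018) and Amann and Schneider (2023). These results concern particular estimators or a fixed dimension, so they leave open how much of the cost is unavoidable in a large model.

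Shrinkage suggests that some of it is not. Brown (1966) and Joshi (1967) improve the standard confidence ball by a small shift of its center. Hwang and Casella (1982) do so with a positive-part James–Stein estimator; see Casella and Hwang (2012) for a survey. That estimator deletes all coefficients or none. Zhou and Hwang (2005) construct thresholding estimators that are minimax, but for quadratic risk and not for coverage. Confidence sets whose size adapts to sparsity (Nickl and van de Geer, 2013) address a different question.

*We determine the smallest valid ellipsoid of the standard shape over all estimators with a given, vanishing probability of selecting the wrong model, for every design of full column rank.*

Our findings are as follows. Let $f$ be the critical value of the $F$-test of the true model against the full model, at a level equal to the permitted selection error. For $n-k\to\infty$, the squared radius has to grow by
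$$
m\,\big((1+o(1))f-2\big)_+
$$
times the estimated error variance. For a single coefficient this shows that the known-variance lengths in Schneider (2016) are optimal to first order among all estimators. In high dimensions the term $-2m$ can cancel the cost completely. The standard ellipsoid can be recentered at a consistent selector, with no loss of coverage at any parameter value, exactly when $m\to\infty$ and $n-k\to\infty$. The best selection error is then that of the $F$-test with critical value $2+o(1)$, the value familiar from Mallows' $C_p$.

When few coefficients vanish, avoiding the enlargement has a cost of another kind. In well-conditioned designs the non-zero coefficients must then exceed a multiple of $k^{1/m}$ standard errors. This exponent is sharp when $m$ and $n-k$ diverge and $m=o(\log k/\log\log k)$.

Section 2 introduces the model and our estimator, and Section 3 collects auxiliary results. Section 4 contains the main results and Section 5 a summary. Appendix A gives an overview, and Appendix B contains the proofs.

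## 2 The Model and the Estimators

**Assumption M.** We observe $y=X\theta+u$, where $X$ is a non-stochastic $n\times k$ matrix of rank $k$, $u\sim N(0,\sigma^2I_n)$ and $\nu=n-k\ge1$. The level $\alpha\in(0,1/2]$ is fixed.

Let $\hat\theta_{LS}$ and $\hat\sigma^2$ be the usual estimators and put $s=\hat\sigma/\sigma$. Known error variance is included by setting $\nu=\infty$ and $\hat\sigma=\sigma$. In asymptotic statements, all quantities other than $\alpha$ may depend on $n$.

We work with
$$
Y=(X'X)^{1/2}\hat\theta_{LS}=\mu+\sigma z,\qquad \mu=(X'X)^{1/2}\theta,\qquad z\sim N(0,I_k).
$$
Let $v_i$ be the $i$-th column of $(X'X)^{-1/2}$, scaled to unit length. **For any $x\in\mathbb R^k$ in these canonical coordinates, $x_i$ means $v_i'x$.** Thus $\mu_i/\sigma$ is $\theta_i$ measured in standard errors, and $w=Y/\hat\sigma$ has the $t$-statistics as its components $w_i$.

For $Z\subseteq\{1,\dots,k\}$, let $P_Z$ be the orthogonal projection onto the span of $\{v_i:i\in Z\}$, and let $P_Z^\perp=I-P_Z$. Then $P_Z^\perp Y$ is the least-squares estimator restricted by $\theta_i=0$ for $i\in Z$, and $|P_Zw|^2/|Z|$ is the $F$-statistic for this restriction. Let $\Lambda\ge1$ be the reciprocal of the smallest eigenvalue of $(v_i'v_j)$, the correlation matrix of $\hat\theta_{LS}$.

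Let $r^2/k$ be the upper $\alpha$-quantile of $F_{k,\nu}$. For an estimator $\check\theta$, possibly randomized, and $\Delta\ge0$, put
$$
\mathcal E(\check\theta,\Delta)=\{\theta:\ |X(\check\theta-\theta)|^2\le(r^2+\Delta)\hat\sigma^2\}.
$$
The standard ellipsoid is $\mathcal E(\hat\theta_{LS},0)$.

**Definition 1.** The set $\mathcal E(\check\theta,\Delta)$ is *valid* if it covers $\theta$ with probability at least $1-\alpha$ for all $(\theta,\sigma)$.

For $1\le m\le k$, let $\Theta(m,R)$ consist of the $(\theta,\sigma)$ with exactly $m$ zero coefficients and $|\mu_i|\ge R\sigma$ for all others. The *selection error* is
$$
\operatorname{err}(\check\theta;m,R)=\sup_{\Theta(m,R)}P_{\theta,\sigma}\big(\{i:\check\theta_i=0\}\ne\{i:\theta_i=0\}\big).
$$
The *price* $\Delta^*(m,\beta)$ is the infimum of all $\Delta\ge0$ for which there are $\check\theta$ and $R<\infty$ such that $\mathcal E(\check\theta,\Delta)$ is valid and $\operatorname{err}(\check\theta;m,R)\le\beta$.

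We now construct an estimator that attains the price. Fix $\varepsilon\in(0,1/10)$. Depending only on $(\alpha,\varepsilon)$, we choose first $\gamma$ small, then $A$ large, and finally $N$ large. Put
$$
\ell=\log(2k),\qquad K=k\min(\Lambda,k^3),\qquad \varepsilon_0=k^{-\gamma}/K .
$$
The tuning parameters are $\Delta\in\{0\}\cup[N,\infty)$ and $\eta\ge N\sqrt\ell$. Let $\eta_m=\eta K^{(1+2\varepsilon)/m}$ if $\Delta=0$, and $\eta_m=\eta$ otherwise.

For a set $Z$ of size $m$, write $M=2m+\Delta$. We use the following terms.

- The set $Z$, or its size $m$, is *eligible* if $M\ge N$ and, in addition, $\nu\ge N$ or $\Delta\ge Nm$.
- The set $Z$ is *small* if $M\le A\ell$.
- The *gap* of $Z$ at $x$ is $\min_{i\notin Z}|x_i|-\max_{i\in Z}|x_i|$, with $\min\emptyset=\infty$. Non-empty sets with positive gap are *level sets* of $x$. They are nested.
- The set $Z$ is *isolated* at $x$ if $|x_i|\le\eta_m$ on $Z$ and $|x_i|>2\eta_m$ off $Z$. Since $\eta_m$ is non-increasing, at most one non-empty set is isolated.

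The construction uses two shrinkage devices. The first is a vector field $h$, together with a function $d\ge1$. If $\Lambda\le k^3$, let $d(x)$ be the larger of $1$ and the third smallest $|x_i|$, and define $h$ by
$$
h(x)_i=\varepsilon_0\operatorname{sgn}(x_i)\min\{|x_i|,d(x)\}/d(x)^2 .
$$
This is a variant of the truncated shrinkage of Stein (1981). If $\Lambda>k^3$, let
$$
d(x)=\max\Big\{1,\min_{|T|=3}|P_Tx|\Big\},\qquad h(x)=\varepsilon_0\sum_{|T|=3}\frac{P_Tx}{1+|P_Tx|^2},
$$
which is in the spirit of the multiple shrinkage of George (1986).

The second device is a smooth block threshold. With $\tau=(2-\varepsilon)m$, $p=1+\tau/4$ and $\delta=\varepsilon_0k^{-3\gamma}$, put
$$
\psi_m(t)=\min\Big\{1,\Big(\frac1{t/\tau+(t/\tau)^p}-\delta\Big)_+\Big\},\qquad
\pi_Z(x)=\min\Big\{1,\Big(\min_{i\notin Z}\frac{|(P_Z^\perp x)_i|}{\eta_m}-3\Big)_+\Big\}^{100}.
$$

**Definition 2.** If no size is eligible, let $\tilde\theta=\hat\theta_{LS}$. Otherwise, let $x$ solve $x+h(x)=w$ if $\Delta=0$, and let $x=w$ if $\Delta>0$. Put
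$$
\tilde\theta=\hat\sigma(X'X)^{-1/2}(x-\psi P_Zx),
$$
where $Z$ and $\psi$ are given by the first of the following rules that applies. If none applies, $\psi=0$.

- **(P)** An eligible set $Z$ is isolated at $x$, either $\Delta>0$ or $Z$ is not small, and $|P_Zx|^2\le(1-\varepsilon)M$. If $m>k/2$ and $\Delta<Ak$, we also require that at least $k/4$ indices satisfy $x_i^2\le9\nu M/k$. Then $\psi=1$.
- **(S)** We have $\Delta=0$, and $\psi=\pi_Z(x)\psi_m(|P_Zx|^2)$ is positive for a small eligible set $Z$.
- **(B)** We have $\nu\ge N$ and $\Delta<Ak$. The set $Z$ is the smallest level set of $x$ with more than $k/2$ elements and gap at least $\eta/2$, and $|P_Zx|^2\le k\ell^2$. Then $\psi=\min\{1,k/(2|P_Zx|^2)\}$.

For small eligible sets with $\Delta=0$, the function $\psi_m$ equals $1$ on $[0,(1-\varepsilon)M]$. It vanishes beyond $\rho_m^2=\tau\delta^{-1/p}$, and for $N$ large
$$
\rho_m\le\min\{\eta_m,k^{\gamma/2}\}.\tag{1}
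$$
Hence the set in (S) is isolated, and so it is unique. The estimator is non-randomized and scale equivariant, and it does not require knowledge of the true $m$.

Rule (P) is a pretest, and (S) is its smooth version. The field $h$ pays for the truncation of $\psi_m$. Rule (B) pays for the coverage that (P) loses when $\hat\sigma$ is much too large.

## 3 Auxiliary Results

Let $g_j$ be the $\chi^2_j$-density, and put
$$
G=|z|^2/s^2,\qquad \kappa=E\,g_{k+2}(r^2s^2).
$$
Positive constants $c,C$ may change from line to line. They may depend on $\alpha$, and on $\varepsilon,\gamma,A$ once these are chosen, but not on $N$ or the design.

**Lemma 3.**

(a) We have $k\kappa\asymp\min(k,\nu)^{1/2}$ and $|\log(r^2/k)|\le C\min(k,\nu)^{-1/2}$. Moreover, $r^2\ge(1-\gamma)k$ for all large $k$, uniformly in $\nu$.

(b) For all $t>0$, we have $P(r^2<G\le r^2+t)\asymp P(r^2-t<G\le r^2)\asymp\min(1,\kappa t)$.

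Let $f=f(m,\nu,\beta)$ be the upper $\beta$-quantile of $F_{m,\nu}$, and let $g_W$ be the density of $W=mF_{m,\nu}$.

**Lemma 4.**

(a) For $t>m$, we have $t\,g_W(t)\ge\frac{\nu(t-m)}{2(\nu+t)}P(W>t)$.

(b) For $\nu<\infty$ and $t\ge1$, we have $\frac18t^{-\nu/2}\le P(F_{m,\nu}>t)\le C_\nu t^{-\nu/2}$.

(c) If $\beta\to0$, then $f\ge1$ eventually and $mf\to\infty$. If also $\nu\to\infty$, then $P(F_{m,\nu}>(1+\varepsilon)f)=o(\beta)$.

The next result quantifies the effect of the field $h$. It is a high-dimensional, studentized form of the perturbation idea of Brown (1966) and Joshi (1967).

**Proposition 5.** Let $\sigma=1$ and $k,\nu\ge N/2$. The equation $x+h(x)=w$ has a unique solution, and $|x-w|\le k^{-1/2}$. Let $Q$ be the law of $(sx-\mu,s)$ and $P$ the law of $(z,s)$.

(a) We have $dQ/dP=1+O(k^{-\gamma})$ on $\{|z|^2\le2k,\ s\le2\}$, and $Q(E)\le CP(E)^{1/2}$ for every event $E$.

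(b) For every $\mu$, we have $Q(|z|\le rs)\ge1-\alpha+c\kappa\varepsilon_0d(\mu)^{-2}$.

## 4 Main Results: Confidence Sets

### 4.1 Finite samples

**Theorem 6.** For every design, every $\Delta\in\{0\}\cup[N,\infty)$ and every $\eta\ge N\sqrt\ell$, the following hold.

(a) The ellipsoid $\mathcal E(\tilde\theta,\Delta)$ is valid.

(b) For every eligible $m$ and every $R>0$,
$$
\operatorname{err}(\tilde\theta;m,R)\le2P\big(F_{m,\nu}>(1-2\varepsilon)(2+\Delta/m)\big)+E\min\{1,4k\Phi(-\eta s/2)\}+P\big(s>R/(5\eta_m)\big).
$$
Outside an event whose probability obeys the same bound, $\tilde\theta$ is within $\hat\sigma k^{-1/2}$ of the least-squares estimator of the true model, in the norm $|X\cdot|$.

Part (a) has no remainder term and no sparsity assumption.

### 4.2 The smallest enlargement

**Theorem 7.** Consider any sequence of designs, any $1\le m\le k$, and $\beta\to0$.

(a) If $\nu\to\infty$, then
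$$
2m+\Delta^*(m,\beta)=(1+o(1))\max\{2m,\,mf\}.
$$
If $\limsup f<2$, then for large $n$ the price is zero and is attained.

(b) If $\nu$ is bounded, then $\Delta^*(m,\beta)\asymp mf$.

The constant $2$ has a simple source. Deleting the coefficients in $Z$ changes the squared error by $|P_Z\mu|^2-\sigma^2|P_Zz|^2$, which is close to $|P_ZY|^2-2m\sigma^2$. This is the calculation behind Mallows' $C_p$. The theorem says that no estimator can do better, and that the remaining errors can be offset exactly.

**Corollary 8.** There are estimators $\check\theta$ and numbers $R<\infty$ such that $\mathcal E(\check\theta,0)$ is valid and $\operatorname{err}(\check\theta;m,R)\to0$ if and only if $m\to\infty$ and $\nu\to\infty$. In that case, for each $\varepsilon>0$ and large $n$, the infimum of the attainable selection errors lies between $P(F_{m,\nu}>2+\varepsilon)$ and $P(F_{m,\nu}>2-\varepsilon)$.

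For known variance, the optimal error is therefore $(2/e)^{(1+o(1))m/2}$.

**Remark.** Theorem 7 also holds for ellipsoids for a block of coefficients, with selection required within the block and uniformly in the other coefficients. The upper bound ignores the remaining canonical coordinates of $Y$. In the lower bound they receive the same prior as $P_Z^\perp\mu$ and act only as a randomization device.

For a single coefficient and $\nu\to\infty$, the shortest half-length is thus $(1+o(1))\sqrt f$ standard errors. With known variance, this is the half-length that Schneider (2016) obtains for hard, soft and adaptive soft thresholding at the threshold $\sqrt f$.

### 4.3 Signal strength

Theorem 7 allows $R$ to be arbitrarily large. We now ask how large it must be when $\Delta=0$.

**Theorem 9.** There are $m_0$ and $c>0$, depending only on $\alpha$, with the following property. If $m\ge m_0$, $R\ge1$, $\mathcal E(\check\theta,0)$ is valid and $\operatorname{err}(\check\theta;m,R)\le1/2$, then
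$$
R\ge c\,\Lambda^{-1/2}k^{1/m}.
$$

**Corollary 10.** Let $m\to\infty$ and $\nu\to\infty$.

(a) In every design, consistent selection with a valid ellipsoid of standard size is possible for $R=10N\sqrt\ell\,K^{(1+2\varepsilon)/m}$, where $K\le k^4$. In particular, a multiple of $\sqrt{\log k}$ suffices if $m\ge c\log k$.

(b) If $\Lambda$ is bounded and $m=o(\log k/\log\log k)$, it is possible for $R=k^{(1+\varepsilon)/m}$ and impossible for $R=k^{(1-\varepsilon)/m}$, for each $\varepsilon\in(0,1)$.

Since $k\le n$, the bound in (a) is $n^{o(1)}$. So the conclusion holds whenever the non-zero coefficients exceed $n^c$ standard errors for some $c>0$.

Without the coverage requirement, componentwise thresholding needs only a multiple of $\sqrt{\log k}$. The larger threshold in (b) is specific to keeping the radius unchanged. By Theorem 6, it disappears as soon as the constant $N$ is added to $r^2$.

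## 5 Summary

We determined how much the standard confidence ellipsoid must be enlarged if its center is to select the correct model. For diverging degrees of freedom, the answer depends to first order only on the number of zero coefficients and one quantile of the $F$-distribution. Consistent selection is free exactly when the number of zero coefficients and the degrees of freedom both diverge.

The results concern ellipsoids of the standard shape with a non-random critical value. The constant $N$ has not been optimized, so Definition 2 establishes attainability and is not a recommendation for small samples. We have not determined the leading constant for bounded $\nu$, nor whether the price is exactly zero when $f\to2$.

## Appendix A: Overview of Assumptions and Results

Assumption M holds throughout, and $\beta\to0$.

| Regime | Price $\Delta^*$ | Result |
|---|---|---|
| $\nu$ bounded | of order $mf$ | Theorem 7(b) |
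| $\nu\to\infty$, $\liminf f>2$ | $(1+o(1))m(f-2)$ | Theorem 7(a) |
| $\limsup f<2$ | zero for large $n$ | Theorem 7(a) |

Theorem 6 and Theorem 9 are finite-sample results.

## Appendix B: Proofs

When $\nu=\infty$, one has $s=1$, and every average over $s$ or $\sigma$ below is omitted.

### B.1 Proofs for Section 3

We use the following standard property of log-concave densities.

**(LC)** A log-concave density with variance one is bounded by one. Between its $\alpha/4$- and $(1-\alpha/4)$-quantiles it is bounded below and Lipschitz, with constants depending only on $\alpha$.

**Proof of Lemma 3.** The variable $\log(G/k)$ is a difference of independent log-gamma variables. It has a log-concave density, variance of order $1/k+1/\nu$, and mean $O(1/k+1/\nu)$. Its density at $\log(r^2/k)$ is $E[r^2s^2g_k(r^2s^2)]=k\kappa$. So (LC) and Chebyshev's inequality give all claims except the last one in (a).

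For that claim, note that $P(G\le(1-\gamma)k)\le P(s^2\ge1+\gamma/2)+o(1)$ as $k\to\infty$, uniformly in $\nu$. Moreover, $\sup_\nu P(s^2\ge1+\gamma/2)<1/2\le1-\alpha$. ∎

**Proof of Lemma 4.** The log-density of $\log W$ is concave, with slope $-\nu(t-m)/(2(\nu+t))$ at $\log t$. This gives (a).

For (b), use $P(\chi_m^2>m)\ge1/4$ and $P(s^2\le1/t)\ge t^{-\nu/2}P(s^2\le1)\ge t^{-\nu/2}/2$. The upper bound follows from $P(s^2\le t)\le C_\nu t^{\nu/2}$ and the bounded moments of $\chi^2_m/m$.

The first claims in (c) hold because $P(F_{m,\nu}>1)\ge1/8$ and $P(W>t)\ge P(\chi_1^2>t)/2$. By (a), the hazard rate of $\log W$ tends to infinity uniformly for $(1+\varepsilon/2)mf\le W\le(1+\varepsilon)mf$. This proves the last claim. ∎

**Proof of Proposition 5.** Let $q=\operatorname{div}h$ and $J=\det(I+\nabla h)$. We first check that, almost everywhere,
$$
\begin{gathered}
\tfrac12\varepsilon_0d^{-2}\le q\le\min\{\varepsilon_0k^3d^{-2},\,k^{-\gamma}\},\qquad |h|^2\le\min\{k^{-\gamma}q,\,k^{-1-2\gamma}\},\\
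(1-2k^{-1-\gamma})q\le J-1\le2q .
\end{gathered}\tag{2}
$$

Suppose $\Lambda\le k^3$. Then $|h|^2\le\Lambda k\varepsilon_0^2/d^2$. We may compute $q$ and $J$ in the coordinates $x_i$. Where $d>1$, the non-zero eigenvalues of $\nabla h$ are $e,e,-e$ with $e=\varepsilon_0/d^2$, so $q=e$ and $J=1+e-e^2-e^3$. Where $d=1$, we have $q=j\varepsilon_0$ and $J=(1+\varepsilon_0)^j$ for some $3\le j\le k$. This gives (2). The field $h$ is a contraction in the norm $\max_i|x_i|$.

Suppose $\Lambda>k^3$, and let $S=\sum_T(1+|P_Tx|^2)^{-1}\le k^3/(6d^2)$. Direct differentiation gives $\varepsilon_0S\le q\le3\varepsilon_0S$, and the Cauchy–Schwarz inequality gives $|h|^2\le\varepsilon_0^2k^3S$. The matrix $\nabla h$ is symmetric, with Frobenius norm at most $\sqrt3\,q$. Hence $q-3q^2\le\log J\le q$, and (2) follows. Again $h$ is a contraction.

In both cases $I+h$ is a bi-Lipschitz bijection, and $|x-w|\le k^{-1/2}$.

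(a) Fix $s$ and put $\tilde h(z)=s\,h((\mu+z)/s)$. A change of variables gives
$$
dQ/dP=J\exp(-z'\tilde h-|\tilde h|^2/2).
$$
The first claim follows from (2). The square of this ratio is at most $C\exp(s^2+|z|^2/k)$, which has bounded expectation. The Cauchy–Schwarz inequality gives the second claim.

(b) Keep $s$ fixed. Let $B=\{|z|\le rs\}$, $B'=(I+\tilde h)(B)$, $t(z)=(r^2s^2-|z|^2)/2$ and $\lambda=e^{s^2}$. The standard normal density equals $\phi_0e^{t}$, where $\phi_0\operatorname{vol}(B)=2g_{k+2}(r^2s^2)$.

On $B\setminus B'$ we have $0\le t\le rs\sup|\tilde h|\le s^2$, so $e^t\le1+\lambda t$. On $B'\setminus B$ we have $t<0$, so $e^t\ge1+\lambda t$. Therefore
$$
P(B'\mid s)-P(B\mid s)\ge\phi_0\int_B\big[(1+\lambda t(z+\tilde h))J-1-\lambda t(z)\big]dz .
$$
Since $t$ vanishes on the boundary of $B$, we have $\int_B(tq-z'\tilde h)=\int_B\operatorname{div}(t\tilde h)=0$. The integrand may thus be replaced by
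$$
J-1+\lambda\big[t(J-1-q)-z'\tilde h\,(J-1)-|\tilde h|^2J/2\big].
$$
By (2), this is at least $q(1/2-C\lambda s^2k^{-\gamma})$. Writing $\bar q(s)$ for the average of $q((\mu+z)/s)$ over $B$, we obtain
$$
Q(|z|\le rs)-(1-\alpha)\ge E\big[g_{k+2}(r^2s^2)\,\bar q(s)\,(1-Cs^2e^{s^2}k^{-\gamma})\big].
$$

For $s\le2$, the last factor exceeds $1/2$. For $1/2\le s\le2$, there is a triple $T$ such that $d((\mu+z)/s)\le2(d(\mu)+|P_Tz|)$. The average of $|P_Tz|^2$ over $B$ is bounded. Jensen's inequality then gives $\bar q(s)\ge c\varepsilon_0d(\mu)^{-2}$.

Outside $[1/2,2]$ we have $g_{k+2}(r^2s^2)\le e^{-ck\max(1,s^2)}$. So the range $[1/2,2]$ carries at least half of $\kappa$, and it contributes at least $c\kappa\varepsilon_0d(\mu)^{-2}$.

For $s>2$ and $z\in B$, we have $d(\mu)\le s(1+r)\,d((\mu+z)/s)$. Hence $\bar q(s)\le C\varepsilon_0k^4s^2d(\mu)^{-2}$. This range contributes at least $-Ce^{-ck}\varepsilon_0d(\mu)^{-2}$. Since $\kappa\ge c/k$, the claim follows. ∎

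### B.2 Proofs for Section 4

**Proof of Theorem 6(a).** We may assume that $\sigma=1$ and that some size is eligible.

If $\Delta\ge Ak$, only rule (P) is used. On $\{|z|\le rs\}$ the estimation error is then at most $s(r+\sqrt{(1-\varepsilon)(2k+\Delta)})\le s\sqrt\Delta$ for $A$ large. So assume $\Delta<Ak$. Then $k\ge N/A$ is as large as we wish. Moreover, an eligible set with $m>k/2$ exists only if $\nu\ge N$.

From now on, $z$ denotes $sx-\mu$ and $Y$ denotes $sx$. The law of $(z,s)$ is $Q$, where $Q=P$ if $\Delta>0$. Put
$$
r_1^2=r^2+\mathbf 1\{\Delta>0\},\qquad\mathcal B=\{|z|^2\le r_1^2s^2\}.
$$
Call non-coverage on $\mathcal B$ a *loss*, and coverage off $\mathcal B$ a *gain*. The coverage probability is $Q(\mathcal B)+Q(\text{gain})-Q(\text{loss})$. A loss is possible only if one of the three rules applies. With $\zeta=P_Zz$, the squared error is then $|z|^2+D$, where
$$
D=\psi^2|P_ZY|^2-2\psi\,\zeta'P_ZY .
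$$
We call a quantity *negligible* if it is $O(k^{-15})$.

*Step 1: a good event.* Put $t_0=60\ell$. Let $\Omega$ be the event that $\max_i|z_i|\le\sqrt{2t_0}$ and that, for every level set $Z$ of $\mu$,
$$
\big||\zeta|^2-m\big|\le2\sqrt{mt_0}+2t_0,\qquad|\zeta'\mu|\le\sqrt{2t_0}\,|P_Z\mu| .
$$
There are at most $k$ level sets, and the full index set is one of them. Gaussian and chi-square tail bounds (Laurent and Massart, 2000) give $P(\Omega^c)\le6ke^{-t_0}$. By Proposition 5(a), $Q(\Omega^c)$ is negligible.

On $\Omega\cap\mathcal B$ we have $s\ge c$, with $c$ depending only on $\alpha$. Each rule uses a set with gap at least $\eta/2$ at $x$. On $\Omega\cap\{s\ge c\}$, this set is therefore a level set of $\mu$.

*Step 2: rule (P).* Suppose that $s\ge c$ and
$$
\big||\zeta|^2-m\big|\le\gamma M,\qquad|\zeta'\mu|\le\gamma\sqrt M\,|P_Z\mu| .\tag{3}
$$
On $\Omega$, condition (3) holds for all level sets that are not small. Since $|P_ZY|^2\le(1-\varepsilon)Ms^2$, we have $|P_Z\mu|\le(1+s)\sqrt M$. Hence, for $\gamma$ small,
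$$
D=|P_ZY|^2-2|\zeta|^2-2\zeta'\mu\le(1-\varepsilon/2)Ms^2-2m .
$$
So the ellipsoid covers whenever
$$
|z|^2+m\big((2-\varepsilon)s^2-2\big)\le r_1^2s^2.\tag{4}
$$
If $(2-\varepsilon)s^2\le2$, then (4) holds on $\mathcal B$. If $(2-\varepsilon)s^2>2$ and $m\le k/2$, the left side of (4) is at most $(1-\varepsilon/2+\gamma)ks^2\le r^2s^2$ on $\Omega$.

Thus, on $\Omega$ and under (3), a loss by (P) can occur only on the event
$$
\mathcal L=\Omega\cap\{\text{(P) applies with }m>k/2,\ s^2>1+\varepsilon/2\}.
$$

*Step 3: rule (B).* On $\Omega\cap\{s\ge c\}$ we have $|P_Z\mu|\le(s\ell+2)\sqrt k$. Hence $\zeta'P_ZY\ge k/2-\gamma k(1+s^2)$. Also $\psi|P_ZY|^2\le ks^2/2$, so
$$
D\le\psi k\big(s^2/2-1+2\gamma(1+s^2)\big).\tag{5}
$$
If the right side is positive, then $s>1$ and $|z|^2+D\le(1/2+5\gamma)ks^2\le r^2s^2$. So (B) causes no loss on $\Omega$.

*Step 4: compensation for $\mathcal L$.* We may assume $N\le\nu<\infty$, since otherwise $\mathcal L$ is empty. Let $Z^*$ be the smallest level set of $\mu$ with more than $k/2$ elements and gap at least $3\eta/4$. Put $b=1+|P_{Z^*}\mu|^2/k$.

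On $\mathcal L$ the selected set has gap at least $3\eta/4$ at $\mu$, so it contains $Z^*$. Since $M\le(A+2)k$, this forces $s^2\ge cb$. The law of $s$ is the same under $Q$ and $P$, and $P(s^2\ge t)\le e^{-c\nu t}$ for $t\ge1+\varepsilon/2$. Therefore
$$
Q(\mathcal L)\le e^{-c\nu b}.
$$
This is negligible if $b>\ell^{3/2}$.

If fewer than $k/4$ indices satisfy $|\mu_i|\le\eta/2$, the additional condition in (P) forces $\nu s^2\ge c\eta^2$ on $\mathcal L$. Then $Q(\mathcal L)\le e^{-c\eta^2}$ is again negligible.

In the remaining case, consider
$$
\mathcal G=\Omega\cap\{r_1^2<|z|^2/s^2\le r_1^2+\gamma k/b\}.
$$
On $\mathcal G$ we have $|s^2-1|\le3\gamma$, and at least $k/4$ indices satisfy $|x_i|\le\eta$. An isolated set thus has $m\ge k/4$, so (S) does not apply. If (P) applies, the second term in (4) is at most $-\varepsilon k/8$, and (4) holds.

If (P) does not apply, note that $Z^*$ has gap at least $\eta/2$ at $x$. So the set in (B) is contained in $Z^*$ and satisfies $|P_Zx|^2\le3bk\le k\ell^2$. Hence (B) applies with $\psi\ge1/(6b)$, and (5) gives $D\le-k/(24b)$.

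In either case the ellipsoid covers, so $\mathcal G$ is a gain. By Lemma 3 and Proposition 5(a), $Q(\mathcal G)\ge c/b$. For $\nu\ge N$ this exceeds $e^{-c\nu b}$. We have shown that, in all cases, $Q(\mathcal L)$ is at most a negligible term plus the probability of a gain that does not involve (S).

*Step 5: small sets.* Fix a small eligible level set $Z$ of $\mu$. Under (P) or (S) we have $\psi|P_ZY|\le s\sqrt M$, so $|D|\le C\ell(1+s^2)$ on $\Omega$. A loss on $\Omega$ therefore requires
$$
|u_0-k|\le k^{0.6}\quad\text{for }u_0=r^2s^2,\qquad|\zeta|^2\le m+2\sqrt{mt_0}+2t_0.\tag{6}
$$
In particular, $c\le s^2\le1+\varepsilon/4$.

Write $P_Z^\perp z=\sqrt U\,\omega$ with $|\omega|=1$. Under $P$, the variables $U\sim\chi^2_{k-m}$, $\omega$, $\zeta$ and $s$ are independent. Under (6), we have for $|t-u_0|\le C\ell$ that
$$
g_{k-m}(t)=(1+O(k^{-\gamma}))g_{k-m}(u_0),\qquad g_{k-m}(u_0)\le2g_{k+2}(u_0).\tag{7}
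$$

Suppose first that $\Delta>0$. By Step 2, a loss requires (3) to fail, which has probability at most $Ce^{-cM}$. Given $(\zeta,s)$, a loss confines $U$ to an interval of length at most $C(M+|\zeta|^2)$ within $C\ell$ of $u_0$. By (7), all small sets together cause a loss on $\Omega$ with probability at most
$$
C\kappa\sum_{m\ge1}(2m+\Delta)e^{-c(2m+\Delta)}\le C\kappa e^{-cN}.\tag{8}
$$

Now let $\Delta=0$. Put $t=|P_ZY|^2/s^2$, $\psi_m=\psi_m(t)$ and $D_1=|\zeta-\psi_mP_ZY|^2-|\zeta|^2$. By convexity, $D\le\pi_ZD_1$. For fixed $s$ satisfying (6), the identity of Stein (1981) gives
$$
E_PD_1=E_P\big[s^2t\psi_m^2-2m\psi_m-4t\psi_m'\big].
$$
Where $\psi_m=1$, we have $t\le\tau$, and the integrand is at most $-\varepsilon m/2$. Where $0<\psi_m<1$, we have $\psi_m=1/v-\delta$ for $v=t/\tau+(t/\tau)^p$, and $t+4tv'=(\tau+4)v$. The integrand there is at most
$$
(1+\varepsilon/4)(\tau+4)(\psi_m+\delta)-2m\psi_m .
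$$
For $m$ large, both cases give
$$
E_PD_1\le-E_P\psi_m+2m\delta.\tag{9}
$$

Condition on $(\zeta,\omega,s)$ satisfying (6). The factor $\pi_Z$ is then a function of $U$ alone. Let $\pi_0$ be its value at $U=u_0$, which does not depend on $\zeta$. For $|U-u_0|\le C\ell$, the quantity raised to the power $100$ in $\pi_Z$ changes by at most $C\ell/\sqrt k$. Distinguishing whether this quantity exceeds $k^{-1/5}$, we get
$$
|\pi_Z-\pi_0|\le Ck^{-1/4}\pi_0+Ck^{-20}.
$$
Hence, in this range of $U$,
$$
D\le\bar D:=\pi_0(D_1+k^{-\gamma}|D_1|)+k^{-19}.
$$

A loss by (S) with the set $Z$ requires $u_0-\bar D<U+|\zeta|^2\le u_0$. Such a gain occurs whenever $u_0<U+|\zeta|^2\le u_0-\bar D$. By (7) and Proposition 5(a), the loss minus the gain under $Q$ is at most the $P$-integral, over the region (6), of
$$
g_{k-m}(u_0)\big[\pi_0(D_1+Ck^{-\gamma}|D_1|)+Ck^{-19}\big].
$$
By (1), we have $|D_1|\le Ck^{\gamma/2}\sqrt\ell\,\psi_m$ on this region, so $Ck^{-\gamma}|D_1|\le\psi_m$. Removing the restriction on $\zeta$ changes the integral by $O(k^{-19})$. Thus (9) and (7) bound the net loss by $C\kappa m\delta+O(k^{-19})$.

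A loss on $\Omega$ also requires $|P_Z\mu|\le s\rho_m+|\zeta|\le k^\gamma$, and hence $d(\mu)\le k^\gamma$. There are at most $A\ell$ small level sets. Up to a negligible term, the total net loss by (S) is therefore at most
$$
C\kappa\ell^2\delta\,\mathbf 1\{d(\mu)\le k^\gamma\}.\tag{10}
$$

*Step 6: conclusion.* If $\Delta>0$, Lemma 3 gives $P(\mathcal B)\ge1-\alpha+c\kappa$ with $\kappa\ge c/k$. For $N$ large, this surplus exceeds (8) and all negligible terms.

If $\Delta=0$, Proposition 5(b) gives the surplus $c\kappa\varepsilon_0d(\mu)^{-2}$. It exceeds twice (10), because $\delta=\varepsilon_0k^{-3\gamma}$. If $d(\mu)\le k^2$, the surplus is at least $k^{-10}$, so it also exceeds twice the negligible terms.

Finally, suppose $d(\mu)>k^2$. Every rule requires $|P_Zx|\le k$ for a set with at least three elements, and so requires $d(\mu)\le sk+|z|$. This event has $Q$-probability at most $C\exp(-c\,d(\mu)^2/k^2)$, which is smaller than the surplus. ∎

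**Proof of Theorem 6(b).** Let $\sigma=1$, let $Z$ be the true zero set, and let $z$ have its original meaning. Consider the following conditions:

1. $|P_Zw|^2\le(1-2\varepsilon)M$;
2. $|z_i|\le\eta s/2$ and $|(P_Z^\perp z)_i|\le\eta s/2$ for all $i$;
3. $s\le R/(5\eta_m)$;
4. if $m>k/2$ and $\Delta<Ak$, at least half of the $i\in Z$ satisfy $w_i^2\le4\nu M/k$.

Suppose they all hold. Since $|x-w|\le k^{-1/2}$, the set $Z$ is isolated at $x$, and $|(P_Z^\perp x)_i|\ge4\eta_m$ off $Z$. Rule (P) or (S) applies with $\psi=1$. The estimator is then $\hat\sigma P_Z^\perp x$ in canonical coordinates. It has zero set $Z$, and it is within $\hat\sigma k^{-1/2}$ of $P_Z^\perp Y$.

The failure probabilities of conditions 1 to 3 are bounded by the three terms in the theorem, without the factor $2$. Condition 4 matters only if $N\le\nu<\infty$. A $t_\nu$-variable satisfies $P(t_\nu^2>a\nu)\le(1+a)^{-\nu/2}$. By Markov's inequality, condition 4 fails with probability at most $2(4M/k)^{-\nu/2}$. By Lemma 4(b) and $m>k/2$, this is at most $P(F_{m,\nu}>M/m)$. ∎

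**Proof of Theorem 7.**

*Upper bounds.* In Theorem 6(b), the last two terms can be made smaller than $\beta/4$ by choosing first $\eta$ and then $R$ large.

In case (a), take $\Delta=\max\{N,(1+\varepsilon)mf/(1-2\varepsilon)-2m\}$. By Lemma 4(c), the first term is $o(\beta)$ and $N=o(mf)$. Since $\varepsilon$ is arbitrary, this proves the upper bound. If $\limsup f<2$, then $m\to\infty$, and for small $\varepsilon$ we may take $\Delta=0$.

In case (b), Lemma 4(b) gives $f\asymp\beta^{-2/\nu}\to\infty$. So $\Delta=Cmf$ works for $C$ large.

*Lower bounds, Step 1: reduction to a test.* Suppose $\mathcal E(\check\theta,\Delta)$ is valid and $\operatorname{err}(\check\theta;m,R)\le\beta$. By sufficiency, we may regard $\check\mu=(X'X)^{1/2}\check\theta$ as a randomized function of $(Y,\hat\sigma)$. Fix $Z$ with $|Z|=m$.

Give $P_Z^\perp\mu$ the prior $N(0,(L^2-\sigma^2)P_Z^\perp)$. Then the law of $P_Z^\perp Y$ is free of $\sigma<L$, and so is the function
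$$
\varphi_L=P(P_Z\check\mu\ne0\mid P_ZY,\hat\sigma).
$$
If $P_Z\mu=0$, the prior probability of $\Theta(m,R)$ tends to one as $L\to\infty$. Hence $\limsup_LE\varphi_L\le\beta$.

Now let $a=|P_Z\mu|^2/\sigma^2>0$. On $\{P_Z\check\mu=0\}$, coverage requires
$$
|P_Z^\perp(\check\mu-\mu)|^2/\sigma^2\le(r^2+\Delta)s^2-a,
$$
and elsewhere it requires the same inequality without $a$. The posterior of $P_Z^\perp\mu$ is normal with covariance $\sigma^2(1-\sigma^2/L^2)P_Z^\perp$. Among balls of a given radius, the one centered at the posterior mean has the largest probability.

Let $V\sim\chi^2_{k-m}$ be independent of everything else, with $V=0$ if $m=k$, and put $\Xi=(r^2+\Delta)s^2-V$. Validity implies that a weak* limit $\varphi$ of the $\varphi_L$ satisfies
$$
E_0\varphi\le\beta,\qquad E_a[\varphi;\,0\le\Xi<a]\ge1-\alpha-P(\Xi\ge a)\tag{11}
$$
for all $\sigma$ and all $P_Z\mu$, where the subscript is the value of $a$.

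These linear constraints are invariant under rotations of the range of $P_Z$ and under rescaling. By the Hunt–Stein theorem (Lehmann and Romano, 2005, Theorem 8.5.1), they have an invariant solution. We may thus take $\varphi$ to be a function of $W_a=|P_ZY|^2/\hat\sigma^2$. This variable is distributed as $\chi^2_m(a)/s^2$, with independent numerator and denominator.

*Step 2: the coverage deficit.* Suppose the lower bound fails, and put $H=m+\Delta$. Increasing $\Delta$ preserves validity. Passing to a subsequence, we may therefore assume the following.

- In case (a), $mf=(1+\varepsilon)(2m+\Delta)$ for some $\varepsilon>0$. Put $a_0=(1+\varepsilon/4)H$ and $a_1=(1+\varepsilon/2)H$.
- In case (b), $\nu$ is constant, $H=o(mf)$ and $H/m\to\infty$. Put $a_0=\lambda H$ and $a_1=2\lambda H$, for a large constant $\lambda$.

In both cases $H\to\infty$. Let $\mathcal A=\{0\le\Xi<a_1\}$ and $\bar\kappa=\min(1,\kappa H)$. With constants that may now depend on the subsequence, we claim that
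$$
1-\alpha-P(\Xi\ge a_0)\ge c\bar\kappa,\qquad P(\mathcal A)\le C\bar\kappa.\tag{12}
$$
We also claim that, under the measure $P(\,\cdot\cap\mathcal A)/\bar\kappa$, the variable $\log s$ tends to zero in case (a) and is tight in case (b). Write $G=(U+V)/s^2$ with an independent $U\sim\chi^2_m$. It suffices to treat two cases.

Suppose $\kappa H$ is bounded away from zero. Only the first inequality in (12) needs proof. For $t>0$,
$$
P(\Xi\ge a_0)\le P(G\le r^2-tH)+P\big(U+(\Delta+tH)s^2>a_0\big).
$$
By Lemma 3(b), the first term is at most $1-\alpha-c$. In case (a), take $t=\varepsilon/8$, so that the second term tends to zero. In case (b), take $t=1$, so that the second term is at most $2/\lambda$.

Suppose $\kappa H\to0$. Then $H=o(k)$, and $V/k=1+O(k^{-1/4})$ outside an event of probability $o(\kappa)$. Let $\Psi$ be the distribution function of $\log(V/(r^2s^2))$. Taking logarithms, we find for $0\le a=O(H)$ that
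$$
P(\Xi\ge a)=\Psi\big(\Delta/r^2-a/k+o(H/k)\big)+o(\kappa).
$$
Likewise, $1-\alpha$ lies between two expressions of the form $E\Psi(-(1+o(1))U/k)+o(\kappa)$.

The density $\Psi'$ is log-concave, with standard deviation of order $1/(k\kappa)$. By (LC) we have $\Psi'\le Ck\kappa$, and hence $\Psi(0)\to1-\alpha$. Again by (LC), $\Psi'(0)\asymp k\kappa$, and $\Psi'=(1+o(1))\Psi'(0)$ on intervals of length $O(H/k)$ around zero. Therefore
$$
1-\alpha-P(\Xi\ge a_0)\ge\frac{\Psi'(0)}k\Big(a_0-m-\frac{k\Delta}{r^2}-o(H)\Big)\ge c\kappa H,
$$
and $P(\mathcal A)\le C\kappa H$. Here we used that $k/r^2\to1$ in case (a) and that $k/r^2\le C$ in case (b). On $\mathcal A$, we have $s^2=(1+o(1))k/r^2$ outside the exceptional event. This proves the claims.

*Step 3: contradiction.* By (11) and (12), we have $E[\varphi(W_a);\mathcal A]\ge c\bar\kappa$ for all $a\in[a_0,a_1]$. Let $I=[2m+\Delta,\,mf]$ in case (a), and $I=[H/C,\,CH]$ with $C$ large in case (b).

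The variable $\chi^2_m(a)$ equals $m+a+O_P(\sqrt H)$ and is independent of $(s,V)$. Together with the claims of Step 2, this gives
$$
E\big[\varphi(W_a);\ \mathcal A,\ W_a\in I,\ |\log s|\le C\big]\ge c\bar\kappa .
$$
By the Poisson mixture representation, the density of $\chi^2_m(a)$ at a point $t\ge1$ integrates over $a\in(0,\infty)$ to $2\sum_{j\ge0}g_{m+2j}(t)\le2$. Integrating the last display over $[a_0,a_1]$ thus yields
$$
c\bar\kappa H\le C\,P(\mathcal A)\int_I\varphi,\qquad\text{so that}\qquad\int_I\varphi\ge cH .
$$

On the other hand, $t\,g_W(t)/\beta\to\infty$ uniformly on $I$. In case (a), this follows from Lemma 4(a), because $t\ge2m$, $P(W>t)\ge\beta$ and $\min(\nu,t)\to\infty$. In case (b), Lemma 4(a) and (b) give $t\,g_W(t)\ge c(H/m)^{-\nu/2}$, whereas $\beta\asymp f^{-\nu/2}$.

Since $t\le CH$ on $I$, we conclude that $E_0\varphi/\beta\to\infty$. This contradicts (11). ∎

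**Proof of Corollary 8.** If $m$ or $\nu$ is bounded along a subsequence, then $f\to\infty$ there whenever $\beta\to0$. Theorem 7 then gives $\Delta^*\to\infty$ along that subsequence. If both diverge, apply Theorem 7(a) with $\beta=P(F_{m,\nu}>2\pm\varepsilon)$. ∎

**Proof of Theorem 9.** We may assume $m\le\log k$, since otherwise the claim is trivial. Then $k$ is large if $m_0$ is. Put $L=R\sqrt\Lambda\,k/m$.

For $\sigma$ in a bounded range, give $\mu$ the prior $N(0,(L^2-\sigma^2)I)$. Then $Y\sim N(0,L^2I)$ for every such $\sigma$. The posterior of $\mu$ is $N(bY,b\sigma^2I)$, where $b=1-\sigma^2/L^2=1-o(1/k)$.

The Poisson mixture representation gives, for noncentrality $a\ge1$,
$$
P(\chi^2_k(a)\le t)\le P(\chi_k^2\le t)-2(1-e^{-1/2})g_{k+2}(t).
$$
Validity and Lemma 3 therefore imply
$$
c\,E\big[g_{k+2}(r^2s^2/b);\ |\check\mu-bY|\ge\sigma\big]\le P(G\le r^2/b)-(1-\alpha)\le C\kappa k/L^2 .
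$$
By (LC), $E\,g_{k+2}(r^2s^2/b)\asymp\kappa$. Weighting by this factor turns the law of $s^2$ into that of $\chi^2_{k+\nu}/(\nu+r^2/b)$. Under the weighted law we thus have
$$
P\big(|\check\mu-bY|\ge\sigma\big)\le Ck/L^2.\tag{13}
$$
By Lemma 3(a), there is a constant $a$ such that $|\log s|\le a/\sqrt\nu$ has probability at least $0.9$ under both the weighted and the original law.

For $|Z|=m$, let $\mathcal D_Z$ be the event that $\check\theta$ has zero set $Z$ and $|P_ZY|\ge2e^{2a}$. These events are disjoint, and they do not depend on $\sigma$. For $\sigma\le e^{2a}$, each of them implies $|\check\mu-bY|\ge\sigma$.

Let $\pi(t)$ be the probability of their union given $\log\hat\sigma=t$, when $Y\sim N(0,L^2I)$. Integrating (13) over $|\log\sigma|\le2a/\sqrt\nu$ gives
$$
\int_{|t|\le a/\sqrt\nu}\pi(t)\,dt\le C\nu^{-1/2}k/L^2 .
$$
The original density of $\log s$ is at most $C\sqrt\nu$. Let $\bar P$ be the marginal law for $\sigma=1$, and put $\mathcal D_Z'=\mathcal D_Z\cap\{|\log s|\le a/\sqrt\nu\}$. It follows that
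$$
\sum_{|Z|=m}\bar P(\mathcal D_Z')\le Ck/L^2.\tag{14}
$$

We now bound each term from below. Let $P^Z$ be the law obtained for $\sigma=1$, $P_Z\mu=0$ and $P_Z^\perp\mu\sim N(0,(L^2-1)P_Z^\perp)$. Comparing the densities of $P_ZY$ gives $\bar P\ge L^{-m}P^Z$.

Under this prior, each $\mu_i$ with $i\notin Z$ has conditional variance at least $(L^2-1)/\Lambda$ given the others. By successive conditioning, $\Theta(m,R)$ has prior probability at least $(1-m/k)^k\ge e^{-2m}$. At each of these parameter values, $\mathcal D'_Z$ has probability at least $0.5-0.1-0.1$, provided $m_0$ is large.

Inserting these bounds and $\binom km\ge(k/m)^m$ into (14), we obtain
$$
0.3\,(e^2R\sqrt\Lambda)^{-m}\le Ck/L^2\le Cm^2/k .
$$
Taking $m$-th roots proves the theorem. ∎

**Proof of Corollary 10.** For (a), apply Theorem 6 with $\Delta=0$, $\eta=N\sqrt\ell$ and $R=10\eta_m$. All three terms in the error bound tend to zero.

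Under the assumptions of (b), we have $K=O(k)$, $k^{1/m}\to\infty$ and $\sqrt\ell=k^{o(1/m)}$. The two claims follow from (a), applied with a smaller $\varepsilon$, and from Theorem 9. ∎
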